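# The Infinite-level Limit of the Signature Mahalanobis Distance, with Applications to Novelty Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The signature Mahalanobis distance scores a path by whitening its truncated signature against a corpus. For ordinary polynomials in finite dimensions, the analogous score recovers the density of the corpus as the degree grows. We study this limit on Wiener space. For time-augmented Brownian motion we compute the signature variance norm in closed form at every level. After normalization, the whitened signature kernel converges to a Gaussian kernel in the Cameron–Martin distance, with an explicit bandwidth. For a class of non-Gaussian corpora we find the exact limit of the score, in which information of polynomial degree $l$ is discounted by $2^{-l}$. Finally, we prove that density recovery fails in every dimension, at almost every path, even for smooth densities arbitrarily close to one.

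## 1 Introduction

Let $K^\mu_m(x,y)$ be the reproducing kernel of the polynomials of degree at most $m$ in $L^2(\mathbb R^d,\mu)$, and write $K_m^\mu(x)=K_m^\mu(x,x)$. Then $K^\mu_m(x)-1$ is the squared Mahalanobis distance of the vector of monomials of $x$. For the classical weights on an interval or a ball, and continuous $f>0$, one has at interior points

$$K_m^{f\mu}(x)/K_m^{\mu}(x)\longrightarrow 1/f(x) \tag{1}$$

(Máté et al., 1991; Kroó and Lubinsky, 2013). Thus a region where the corpus is ten times rarer eventually scores ten times higher. Results of this kind underlie the use of the score in data analysis (Lasserre and Pauwels, 2019).

On path space, monomials are replaced by signature coordinates. We ask what the resulting score converges to, and whether (1) survives.

### 1.1 Previous Work

Shao et al. (2020) introduced the variance norm of truncated signatures and its nearest-neighbour version, the conformance score. Zozoulenko, Cass and Gonon (2024) identified variance norms with Cameron–Martin norms, and placed the linear and kernelized distances in one framework. Gasteratos et al. (2025) bounded the error probabilities of signature tests.

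Closest to this paper, Chevyrev et al. (2026) proved that signature polynomials are dense in $L^p$ for a large class of laws, and orthogonalized them for time-augmented Brownian motion using Itô coordinates. Almost sure asymptotics of the unwhitened Brownian signature go back to Boedihardjo and Geng (2019).

### 1.2 Limitations of the Existing Theory

The consistency theorem of Zozoulenko et al. holds at a fixed regularization, and density in $L^p$ does not give pointwise asymptotics. To our knowledge, the limit of the signature Mahalanobis distance has not been identified for any infinite-dimensional law. Its relation to the linear distance, which those authors compare experimentally, was also unknown.

### 1.3 Overview of Contributions

Let $\mathbb W$ be Wiener measure on paths $[0,1]\to\mathbb R^d$, with Cameron–Martin space $H$. The norm $\|x\|_H=(\int|\dot x|^2)^{1/2}$ is the linear Mahalanobis distance. From now on $K_m^\mu$ refers to the time-augmented signature up to level $m$, and $K_m=K_m^{\mathbb W}$. From a closed formula for $K_m$ (Theorem 2) we derive three results.

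First, for all $x,y\in H$ (Theorem 4),

$$\frac{K_m(x,y)}{K_m(0,0)}\longrightarrow G(x,y):=\exp\big(c_d\langle x,y\rangle_H-b_d\|x-y\|_H^2\big), \tag{2}$$

where

$$c_d=\frac{2(1+\sqrt d)}{(2+\sqrt d)(3+\sqrt d)},\qquad b_d=\frac{2}{(1+\sqrt d)(3+\sqrt d)}.$$

So on $H$, which contains every piecewise linear time series started at zero, the limiting signature score is a monotone function of the linear one.

Second, let $d=1$ and give the endpoint of the Brownian motion a non-Gaussian law with orthonormal polynomials $p_l$. The limiting score then depends on this law through $\sum_l2^{-l}p_l(x(1))^2$ (Theorem 7).

Third, in every dimension there are smooth densities, arbitrarily close to one, for which (1) fails at almost every path (Theorem 11).

### 1.4 Organization of the Paper

Section 2 derives the closed formula, and Section 3 proves (2). Section 4 treats non-Gaussian corpora. Section 5 proves the failure of (1) and discusses the scope of the results.

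## 2 The Signature Variance Norm of Wiener Measure

### 2.1 Signature Polynomials

A *path* is a geometric $\alpha$-Hölder rough path started at zero, with $\frac13<\alpha<\frac12$ fixed. This covers $H$ and the Stratonovich lift of Brownian motion $B$. We adjoin the coordinate $x^0(t)=t$ and write the signature as $S(x)=\sum_wS_w(x)e_w$, over words in $\{0,\dots,d\}$.

Let $\mathcal P_m=\operatorname{span}\{S_w:|w|\le m\}\subset L^2(\mathbb W)$, with orthogonal projection $\Pi_m$. By the support theorem (Friz and Victoir, 2010), elements of $\mathcal P_m$ have well-defined values at every path.

**Definition 1.** Let $\mu=f\mathbb W$, with $f$ bounded above and away from zero. We write $K_m^\mu$ for the reproducing kernel of $\mathcal P_m$ in $L^2(\mu)$.

With $k_m=K_m(x,\cdot)$ and the inverse taken on $\mathcal P_m$,

$$K_m^\mu(x)=\sup_{F\in\mathcal P_m}\frac{F(x)^2}{\int F^2d\mu}=\langle k_m,(\Pi_mf\Pi_m)^{-1}k_m\rangle. \tag{3}$$

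Splitting off the constants shows that $K_m^\mu(x)-1$ is the squared Mahalanobis distance of the truncated signature of $x$. The squared variance norm of the difference of two truncated signatures is $K_m^\mu(x)+K_m^\mu(y)-2K_m^\mu(x,y)$.

Define the Itô signature $I(x)=\sum_w I_w(x)e_w$ by substituting $e_0-\frac12\sum_{i\ge1}e_ie_i$ for $e_0$ in $S(x)$. The $I_w$ with $|w|\le m$ also span $\mathcal P_m$. For $w=0^{j_0}i_10^{j_1}\cdots i_n0^{j_n}$ with $i_1,\dots,i_n\neq0$, put $n(w)=n$, $j(w)=\sum j_l$ and $\ell(w)=n(w)+2j(w)$. Then

$$I_w(B)=\int_{0<t_1<\dots<t_n<1}\frac{g^{\mathbf j}}{\mathbf j!}\,dB^{i_1}_{t_1}\cdots dB^{i_n}_{t_n},$$

where $g=(t_1,t_2-t_1,\dots,1-t_n)$ is the vector of gaps.

Let $\mathcal V_{n,k}$ be the span of the $n$-fold Itô integrals whose integrands are orthogonal polynomials of degree $k$ on the simplex. Let $P_{n,k}$ be its reproducing kernel. The Itô isometry gives $\mathcal P_m=\bigoplus_{n+k\le m}\mathcal V_{n,k}$.

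### 2.2 A Closed Formula

The whitened kernel is diagonal in Itô coordinates. The underlying identity on a single simplex is classical (Griffiths, 1979). We derive it from the spectrum of the Bernstein–Durrmeyer operator (Derriennic, 1985).

**Theorem 2.** *For all paths $x,y$,*

$$K_m(x,y)=\sum_{|w|\le m}(-1)^{m-|w|}\frac{(m+j(w))!}{(m-|w|)!}\,I_w(x)I_w(y).$$

*Proof.* Consider the symmetric operator $\sum\langle\cdot,I_w\rangle I_w$, summed over words with $n(w)=n$ and $j(w)=j$. By the Dirichlet integral, it maps an integrand $g^{\mathbf i}$ of degree $k$ to

$$\sum_{|\mathbf j|=j}\frac{(\mathbf i+\mathbf j)!\,g^{\mathbf j}}{\mathbf j!^2\,(j+k+n)!}=\frac{\partial^{\mathbf i}\big(g^{\mathbf i}(g_0+\dots+g_n)^j\big)}{j!\,(j+k+n)!}.$$

On the simplex this equals $g^{\mathbf i}/((j-k)!(j+k+n)!)$ plus terms of lower degree. Hence the operator acts on $\mathcal V_{n,k}$ as $1/((j-k)!(j+k+n)!)$, read as zero if $k>j$.

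Now apply the Catalan identity $\sum_i\binom{2i+L}{i}z^i(1+z)^{-2i-L-1}=(1-z)^{-1}$, with $L=2k+n$ and $i=j-k$. It gives

$$\sum_{n(w)=n}\frac{\ell(w)!\,z^{|w|}}{(1+z)^{\ell(w)+1}}I_w(x)I_w(y)=\frac1{1-z}\sum_kz^{n+k}P_{n,k}(x,y). \tag{4}$$

This holds as a formal power series. When $x=y$ and $0<z<1$, it also holds as an identity between nonnegative series. Sum over $n$ and take the coefficient of $z^m$. ∎

## 3 Convergence to the Cameron–Martin Norm

The sum in Theorem 2 has large cancellations. We therefore write it as an integral of weighted signature kernels, in the spirit of Cass et al. (2021). In this section $x,y$ may lie in the complexification of $H$, with $G$ extended holomorphically.

### 3.1 Weighted Itô Kernels

Define the entire function

$$Q(\Omega,\gamma)=\sum_w(\Omega^2-d\gamma^2)^{j(w)}(2\gamma)^{n(w)}I_w(x)I_w(y).$$

Let $\mathcal B(s)=\sum_r(s/2)^{2r}/r!^2$ be the modified Bessel function. Recall that $|\mathcal B(s)|\le\mathcal B(\operatorname{Re}s)$, and that $\mathcal B(s)\sim e^s/\sqrt{2\pi s}$ as $s\to+\infty$.

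**Lemma 3.** *Fix $C_0,R\ge1$ and $\eta\in(0,1)$. Let $\|x\|_H,\|y\|_H\le R$, $\nu>0$ and $|\Omega|,|\gamma|\le C_0\nu$. Suppose that one of $|\operatorname{Re}\Omega|$, $|\operatorname{Re}\gamma|$ is at most $\nu$ and the other is at most $\eta\nu$.*

*(i) We have $|Q|\le C\nu^{-1/2}e^{2\nu}$, where $C=C(d,C_0,R,\eta)$.*

*(ii) If $|\operatorname{Re}\Omega|\le\eta\nu$ and $x,y\in C^1$, then $|Q|\le C_{x,y}\,\nu^{-3/2}e^{2\nu}$.*

*(iii) If $x,y\in C^1$, $\theta\in(0,1)$ and $\Omega\to+\infty$, then*

$$\frac{Q(\Omega,\theta\Omega)}{\mathcal B(2\Omega)}\to\exp\Big(\frac{2\theta}{1-\theta^2}\int_0^1\big[(1+\theta^2)\,\dot x\cdot\dot y-\theta\,\dot x\cdot\dot x-\theta\,\dot y\cdot\dot y\big]\,dt\Big).$$

*Proof.* **Expansion.** We expand $Q$ in products $S_v(x)S_{v'}(y)$. Each letter $0$ of $v$ or $v'$ becomes a block $e_0$ or $-\frac12e_ie_i$, and each other letter becomes a block $e_i$. The two rows of blocks must spell the same word. Cut wherever both rows have a block boundary.

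Pieces made of two aligned blocks coming from the letter $0$ contribute the pair of words $(0,0)$, with total weight $\Omega^2$. Every other piece is a *chain*: two single blocks $e_i$ joined by staggered double blocks. As a pair of words, a chain is an opening marker, followed by $(0,0)^r$ with $r\ge0$, followed by a closing marker. There are four types.

| opening | closing | $e$ | $\phi$ |
|---|---|---|---|
| $(i,\emptyset)$ | $(\emptyset,i)$ | 0 | $\dot x^i\dot y^i$ |
| $(0,i)$ | $(i,0)$ | 2 | $\dot x^i\dot y^i$ |
| $(i,\emptyset)$ | $(i,0)$ | 1 | $(\dot x^i)^2$ |
| $(\emptyset,i)$ | $(0,i)$ | 1 | $(\dot y^i)^2$ |

A chain has $2r+e$ double blocks and weight $2\gamma(-\gamma)^{2r+e}$. Let $\pi$ list the types and letters of $p$ chains, so that there are $(4d)^p$ choices. Let $e$ now denote the total of their $e$-values. Then

$$Q=\sum_{p\ge0}\sum_\pi(2\gamma)^p(-\gamma)^e\,\Sigma_\pi,\qquad \Sigma_\pi=\sum_{r_0,\dots,r_{2p}\ge0}\Omega^{2(r_0+r_2+\cdots)}\gamma^{2(r_1+r_3+\cdots)}S_v(x)S_{v'}(y),$$

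where $(v,v')$ consists of the stretches $(0,0)^{r_l}$ separated by the $2p$ markers.

**Reduction to positive parameters.** Let $U,V$ denote integration from zero in the two variables of $[0,1]^2$. The product $S_v(x)S_{v'}(y)$ is obtained by applying $U$, $V$ and multiplications by $\dot x^i(s)$, $\dot y^i(t)$ to the function $1$, and evaluating at $(1,1)$.

Summing over one stretch gives $\sum_r(\Omega^2UV)^r$. This is the identity plus convolution with $\Omega^2\mathcal B(2\Omega\sqrt{st})$, and similarly for $\gamma$. At the cost of a factor $C^{p+1}$ in $|\Sigma_\pi|$, we may therefore replace $\dot x^i,\dot y^i$ by their moduli, and $(\Omega,\gamma)$ by $(\nu,\eta\nu)$ or $(\eta\nu,\nu)$. Call the stretches with parameter $\eta\nu$ *short*, and the others *long*.

**Counting.** Fix the short lengths and $r=\sum r_l$. Then $|v|=r+a$ and $|v'|=r+b$, with $a+b=2p+e$. Put $q=2r+a+b$. Take two independent uniform samples from $[0,1]$, of sizes $r+a$ and $r+b$. Then

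$$S_v(x)S_{v'}(y)=\frac{\mathrm E[Z_1\cdots Z_{2p}]}{(r+a)!\,(r+b)!}.$$

Here $Z_l$ is the derivative belonging to the nonzero letter of the $l$-th marker, evaluated at the order statistic given by that letter's position.

The positions of the odd markers determine all the long lengths. Summing over those lengths, $\sum\mathrm E\prod_{l\text{ odd}}Z_l^2$ is thus bounded by a sum over all $p$-subsets of the $q$ sample points, which is at most $\binom qpR^{2p}$. The same holds for the even markers, so Cauchy–Schwarz gives $\sum\mathrm E\prod_lZ_l\le\binom qpR^{2p}$.

Using $\binom q{r+a}\le2^q/\sqrt{q+1}$ and setting $i=q-p$, we get

$$\sum_r\frac{\nu^{2r}\binom qp}{(r+a)!(r+b)!}\le\frac{2^p\nu^{-p-e}}{p!}\sum_i\frac{(2\nu)^i}{i!\sqrt{i+1}}\le\frac{2^p\nu^{-p-e}}{p!}\,\frac{e^{2\nu}}{\sqrt{2\nu}}.$$

The sum over the short lengths contributes at most $(1-\eta^2)^{-p-1}$. Since $|(2\gamma)^p\gamma^e|\le C^p\nu^{p+e}$, summing over $\pi$ and $p$ proves (i).

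In (ii), the term $p=0$ is $\mathcal B(2\Omega)=O(e^{2\eta\nu})$. For $p\ge1$ there are only $p$ long stretches, so their lengths admit at most $\binom q{p-1}$ choices. The $Z_l$ are bounded, and the same computation gains a factor $\nu^{-1}$.

For (iii), these bounds allow us to take limits for fixed $\pi$ and fixed $r_1,r_3,\dots$. As $r\to\infty$ there are asymptotically $r^p/p!$ choices of long lengths. By the Glivenko–Cantelli theorem, the sum of $\mathrm E\prod Z_l$ over them is

$$r^p\Big(\int_{s_1<\dots<s_p}\prod_l\phi_l(s_l)\,ds+o(1)\Big),$$

with $\phi_l$ read from the table. Also $\sum_r\Omega^{2r}r^p/((r+a)!(r+b)!)\sim\Omega^{-p-e}\mathcal B(2\Omega)$, because the terms concentrate at $r\sim\Omega$. Each chain therefore contributes $2\theta(-\theta)^e\phi/(1-\theta^2)$, with its own value of $e$. The sum over $\pi$ and $p$ is the stated exponential. ∎

### 3.2 The Limit Theorem

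**Theorem 4.** *The numbers $\kappa_m=K_m(0)$ satisfy*

$$\sum_m\kappa_mz^m=\frac1{\sqrt{(1-z)^2-dz^2}},\qquad\kappa_m\sim\frac{(1+\sqrt d)^{m+1/2}}{(2\pi m\sqrt d)^{1/2}}.$$

*The functions $K_m/\kappa_m$ are uniformly bounded on bounded subsets of the complexification of $H\times H$. They converge to $G$, uniformly on compact subsets.*

*Proof.* Put $\zeta=\frac{1+z}{1-z}$, $\omega=\frac z{1-z}$ and $\sigma^2=\zeta^2-1+d\omega^2$. Define

$$F(\tau,z)=\frac{e^{-\tau\zeta}}{1-z}\,Q\Big(\frac{\tau\sigma}2,\frac{\tau\omega}2\Big)=\frac{e^{-\tau\zeta}}{1-z}\sum_wz^{|w|}\Big(\frac\tau{1-z}\Big)^{\ell(w)}I_w(x)I_w(y).$$

Only finitely many words contribute to a given power of $z$, so (4) gives

$$K_m(x,y)=\int_0^\infty[z^m]F(\tau,z)\,d\tau. \tag{5}$$

For $x=y=0$ we have $Q=\mathcal B(2\Omega)$. The Laplace transform $\int_0^\infty e^{-\tau\zeta}\mathcal B(\tau\sigma)d\tau=(\zeta^2-\sigma^2)^{-1/2}$ gives the generating function. Darboux's theorem at $z_0=1/(1+\sqrt d)$ gives the asymptotics of $\kappa_m$.

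**Exponents on the circle $z=z_0e^{i\varphi}$, $|\varphi|\le\pi$.** Both values $\lambda=\pm\sigma-\zeta$ solve

$$(1+\lambda)^2=z(1-\lambda)^2+\frac{dz^2}{1-z}.$$

Suppose $\operatorname{Re}\lambda\ge-\epsilon$, with $0\le\epsilon\le\frac12$. Then $|1+\lambda|\ge1-\epsilon$ and $|1-\lambda|/|1+\lambda|\le\frac{1+\epsilon}{1-\epsilon}$. Since $dz_0^2=(1-z_0)^2$, it follows that

$$\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\le z_0+\frac{(1-z_0)^2}{|1-z|}\le1-c\varphi^2.$$

Hence $\operatorname{Re}\lambda\le-c'\varphi^2$. Moreover,

$$\operatorname{Re}(\omega-\zeta)<0,\qquad\operatorname{Re}(-\omega-\zeta)=-\frac{z_0(1+\cos\varphi)+(1-2z_0)(1+z_0)}{|1-z|^2}.$$

All four exponents thus have negative real part, except at the following *critical points* $z_*$:

- $z_*=z_0$, with $\lambda=\sigma-\zeta$. Here $\omega/\sigma=\theta:=1/(2+\sqrt d)$.
- $z_*=-\frac12$ when $d=1$, with $\lambda=-\omega-\zeta$. Here $\operatorname{Re}\sigma=0$.

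In both cases $\lambda(z_*)=0$, $\beta:=z_*\lambda'(z_*)>0$, and $\operatorname{Re}\lambda(z_*e^{i\varphi})\le-c\varphi^2$.

Let $\tau\ge1$. By Lemma 3(i), $F=O(e^{-c\tau})$ in a complex neighbourhood of each noncritical point of the circle. Near a critical point, the same lemma gives $F=\tau^{-1/2}e^{\tau\lambda(z)}h(\tau,z)$, with $h$ holomorphic in $z$ and uniformly bounded.

**Coefficient extraction.** Insert Cauchy's formula into (5), multiply by $z_0^m$, and use a smooth partition of unity on the circle. After two integrations by parts, the noncritical arcs and the range $\tau\le1$ contribute $O(m^{-2})$.

Up to a constant, a critical arc contributes the integral over $\tau\ge1$ of

$$\tau^{-1/2}\int e^{-i(m-\beta\tau)\varphi}\Psi_\tau(\varphi)\,d\varphi,\qquad\Psi_\tau=\chi(\varphi)\,e^{\tau(\lambda-i\beta\varphi)}h,$$

where $\chi$ is a cutoff. Since $\partial_\varphi(\lambda-i\beta\varphi)=O(\varphi)$,

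$$\|\Psi_\tau\|_1+\tau^{-1}\|\Psi_\tau''\|_1\le C\tau^{-1/2}\epsilon(\tau),\qquad\epsilon(\tau)=|h(\tau,z_*)|+\tau^{-1/2}.$$

The arc therefore contributes at most

$$C\int_1^\infty\frac{\epsilon(\tau)\,d\tau}{\tau+(m-\beta\tau)^2}.$$

This is $O(m^{-1/2})$, which proves the uniform bound. It is $o(m^{-1/2})$ if $h(\tau,z_*)\to0$.

For $x,y\in C^1$, apply the argument to $F_{x,y}-G(x,y)F_{0,0}$. With our value of $\theta$, the limit in Lemma 3(iii) is $G(x,y)$, so $h(\tau,z_0)\to0$. When $d=1$, Lemma 3(ii) gives $h(\tau,-\frac12)\to0$. This proves convergence on a dense set. Cauchy's estimates make $K_m/\kappa_m$ uniformly Lipschitz on bounded sets, which completes the proof. ∎

**Corollary 5.** *For real $x,y\in H$,*

$$\frac{K_m(x)-1}{\kappa_m}\to e^{c_d\|x\|_H^2},\qquad\frac{K_m(x,y)}{\sqrt{K_m(x)K_m(y)}}\to e^{-(b_d+c_d/2)\|x-y\|_H^2}.$$

*With Brownian whitening, the squared conformance score of $x$ against $x_1,\dots,x_N\in H$, divided by $\kappa_m$, converges to $\min_i\,[G(x,x)+G(x_i,x_i)-2G(x,x_i)]$.*

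**Remark.** A constant drift and a nondegenerate covariance act by an invertible linear map on each truncated time-augmented signature. By the invariance of the variance norm (Zozoulenko et al., 2024), Corollary 5 extends to such Brownian motions after centring and rescaling the paths.

## 4 Non-Gaussian Corpora

We now reweight $\mathbb W$ by a function of the endpoint coordinate $u(x)=x^1(1)$. In view of (3), we must understand how multiplication by $u$ interacts with truncation.

### 4.1 Commutation Relations

Let $\mathsf N,\mathsf D,\mathsf M,\mathsf L$ act on $\mathcal V_{n,k}$ as $n$, $k$, $n+k$ and $n+2k$, respectively. We call $\mathcal L_m=\ker(\mathsf M-m)$ the *$m$-th level*. Let $\mathsf N_1$ multiply $I_w$ by the number $n_1(w)$ of letters $1$ in $w$.

Let $a$ be differentiation in the direction $t\mapsto te_1$. Standard Gaussian calculus gives $u=a+a^*$, $[a,a^*]=1$ and $a^*a\le\mathsf N_1$. On Itô words, $a$ replaces one letter $1$ by $0$, and $a^*$ inserts a letter $1$, each summed over all positions (compare Abi Jaber et al., 2026).

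Thus $a$ raises the degree of an integrand by at most one, and $a^*$ does not raise it. It follows that $a=a_0+a_1$, where

$$a_0:\mathcal V_{n,k}\to\mathcal V_{n-1,k+1},\qquad a_1:\mathcal V_{n,k}\to\mathcal V_{n-1,k}.$$

We call $a_0,a_1,a_0^*,a_1^*$ the *generators*. Each has norm $O(\sqrt m)$ on $\mathcal P_m$.

**Lemma 6.** *We have $[a_0,a_1^*]=0$, $[a_0,a_0^*]+[a_1,a_1^*]=1$, and*

$$[a_0,a_1]\,\mathsf L=a_0a_1+a_1a_0,\qquad[a_1,a_1^*]\,\mathsf L=\mathsf M+\mathsf N_1-a_0^*a_0-a_1^*a_1.$$

*In particular, all commutators of generators are bounded.*

*Proof.* The first two identities are components of $[a,a^*]=1$.

The Jacobi operator $-\sum_{i<l}(\partial_i-\partial_l)g_ig_l(\partial_i-\partial_l)$ has eigenvalue $k(k+n)$ on orthogonal polynomials of degree $k$ (Dunkl and Xu, 2014). On homogeneous polynomials of degree $j$, restricted to the simplex, it equals $j(j+n)-\sum_i\partial_ig_i\partial_i$. Hence $\mathsf C=\mathsf{DM}$ acts on Itô words as $j(w)|w|-E_0$, where $E_i$ sums over all deletions of one letter $i$.

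Let $R$ sum over all replacements of one $0$ by $1$. On words,

$$[E_0,a]=E_1,\qquad[E_1,a]=0,\qquad[E_0,a^*]=R,\qquad[a,R]=j(w)-n_1(w).$$

Therefore $[\mathsf C,a]=|w|\,a-E_1$ and $[\mathsf C,a^*]=j(w)\,a^*-R$. Since $a$ preserves $|w|$ and raises $j(w)$ by one,

$$[a,[\mathsf C,a]]=0,\qquad[a,[\mathsf C,a^*]]=\mathsf N_1-a^*a.$$

Now substitute $[\mathsf C,a]=a_0\mathsf M-a_1\mathsf D$ and $[\mathsf C,a^*]=a_1^*\mathsf D-a_0^*\mathsf M$. The mixed component of the first identity reads $a_1a_0(\mathsf L+1)=a_0a_1(\mathsf L-1)$. The diagonal component of the second reads

$$[a_1,a_1^*]\mathsf D-[a_0,a_0^*]\mathsf M=\mathsf N_1-a_0^*a_0-a_1^*a_1.$$

These give the last two identities. ∎

### 4.2 The Exact Limit

Let $\mathsf g$ be the standard Gaussian law on $\mathbb R$. For $d=1$, the measure $f(u)\mathbb W$ is the law of a Brownian bridge to an independent endpoint with law $f\mathsf g$.

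**Theorem 7.** *Let $d=1$, and let $\mu=f(u)\mathbb W$ be a probability measure, with $f$ continuous and bounded above and away from zero. Let $p_l$ be the orthonormal polynomials of $f\mathsf g$. For $x\in H$ with $x(1)=\xi$,*

$$\lim_{m\to\infty}\frac{K_m^\mu(x)}{K_m(x)}=\frac{\sqrt3}2\,e^{-\xi^2/3}\sum_{l=0}^\infty2^{-l}p_l(\xi)^2.$$

*Proof.* Put $\delta_m=k_m-k_{m-1}\in\mathcal L_m$ and $\rho_m=\sqrt{\kappa_m}$, so that $\rho_{m+1}/\rho_m\to\sqrt2$. We vary $x$ by adding multiples of the path $t\mapsto t$, and write primes for derivatives in $\xi$. Evaluating $aF$ and $a^*F$ at $x$, for $F\in\mathcal L_m$, gives

$$a_0^*\delta_m+a_1^*\delta_{m-1}=\delta_m',\qquad a_0\delta_m+a_1\delta_{m+1}=\xi\delta_m-\delta_m'. \tag{6}$$

**Step 1: bounds.** We claim that $\|X\partial_\xi^i\delta_m\|=O(\rho_m)$, locally uniformly in $\xi$, for every $i$ and every monomial $X$ in the generators. For $X=1$ this follows from Theorem 4 and Cauchy's estimates.

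Assume the claim for lengths below $l$. Monomials of length $l$ then give vectors of size $O(\sqrt m\,\rho_m)$. By Lemma 6, a commutator of generators is a bounded function of $(\mathsf N,\mathsf D)$ plus a quadratic expression times $\mathsf L^{-1}$. Such functions move through a monomial by shifting their arguments. Reordering a monomial of length $l$ therefore costs $O(\rho_m)$.

Boundedness of the commutators also gives $\big|\|a_i^*v\|-\|a_iv\|\big|\le C\|v\|$. For $X$ of length $l-1$, (6) now shows that the following numbers agree up to $O(\rho_m)$:

$$\|Xa_1\delta_{m+1}\|,\quad\|Xa_0\delta_m\|,\quad\|Xa_0^*\delta_m\|,\quad\|Xa_1^*\delta_{m-1}\|,\quad\|Xa_1\delta_{m-1}\|.$$

Compare the first with the last and sum the geometric series. All five are then $O(\rho_m)$. Differentiating (6) gives the same conclusion for the derivatives.

**Step 2: limiting commutators.** Replace $\omega$ by $\vartheta\omega$ in the definitions of $\sigma$ and $F$, where $\vartheta>0$. For $0\le z<1/(1+\vartheta)$ we have $\max(\sigma,\vartheta\omega)<\zeta$. By Lemma 3(i), $\int F\,d\tau$ is holomorphic near this interval. By (4), its Taylor series is $(1-z)^{-1}\sum\vartheta^nz^{n+k}P_{n,k}(x,x)$. Pringsheim's theorem gives

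$$P_{n,m-n}(x,x)\le\vartheta^{-n}(1+\vartheta+o(1))^m.$$

Taking $\vartheta$ on either side of $1$ shows that the part of $\delta_m$ with $|n/m-\frac12|\ge\epsilon$ is exponentially small relative to $\rho_m$.

At $n=m/2$ we have $(\mathsf M+\mathsf N)/\mathsf L=1$. By Lemma 6 and Step 1, the following rules therefore hold inside any fixed monomial applied to $\delta_m$, with error $o(\rho_m)$: we have $[a_1,a_1^*]=1$, and $a_0,a_0^*$ commute with all generators.

**Step 3: the operator $b=a_0+a_0^*$ is negligible.** For $Z=1$ or $Z=b$, set

$$\beta_m=\langle Z\delta_m,\delta_m\rangle,\qquad\gamma_m=\langle Z\delta_m,a_1^*\delta_{m-1}\rangle,\qquad e_m=\langle Z\delta_m,b\delta_m\rangle.$$

Pair (6) with $Z\delta_m$ and use Step 2. Up to $o(\kappa_m)$,

$$\tfrac12e_m+\gamma_m=\tfrac12\beta_m',\qquad\gamma_{m+1}-\gamma_m=\xi\beta_m-\beta_m'.$$

Take $Z=1$. Since $c_1=\frac13$, Theorem 4 gives $\beta_m'=\frac23\xi\beta_m+o(\kappa_m)$ and $\sum_{i<m}\beta_i\sim\beta_m$. Hence $\gamma_m=\frac13\xi\beta_m+o(\kappa_m)$, and $\langle\delta_m,b\delta_m\rangle=o(\kappa_m)$.

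Now take $Z=b$. We have just shown that $\beta_m=o(\kappa_m)$ for every $\xi$. Step 1 gives $\beta_m''=O(\kappa_m)$ locally uniformly, so $\beta_m'=o(\kappa_m)$. Then $\gamma_m=o(\kappa_m)$, and $\|b\delta_m\|^2=e_m=o(\kappa_m)$.

Thus $u$ acts as $a_1+a_1^*$ on the vectors $X\delta_m$, up to $o(\rho_m)$, and

$$a_1\delta_{m+1}+a_1^*\delta_{m-1}=\xi\delta_m+o(\rho_m). \tag{7}$$

**Step 4: a model.** Let $h_l$ be the orthonormal Hermite polynomials, and let $ch_l=\sqrt l\,h_{l-1}$. In $L^2(\mathsf g)\otimes\ell^2(\mathbb Z)$, assign the level $l+i$ to the basis vector $h_l\otimes\varepsilon_i$. Define

$$\psi_j=A^{-1/2}\sum_{l\ge0}2^{(j-l)/2}h_l(\xi)\,h_l\otimes\varepsilon_{j-l},\qquad A=2\sum_l2^{-l}h_l(\xi)^2=\tfrac4{\sqrt3}e^{\xi^2/3},$$

where we used Mehler's formula. Then $\|\psi_j\|^2=2^{j-1}$ and $c\psi_{j+1}+c^*\psi_{j-1}=\xi\psi_j$.

These relations, with $[c,c^*]=1$, determine the moments $M_{p,q}(j)=\langle c^p\psi_{j+p},c^q\psi_{j+q}\rangle$. Indeed, modulo explicit combinations of moments of lower order,

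$$M_{p+1,q}(j)\equiv-M_{p,q+1}(j-1)\equiv M_{p+1,q}(j-2),$$

and all moments tend to zero as $j\to-\infty$.

Substitute $a_1$ for $c$ and $\delta_{m+j}/\sqrt{K_m(x)}$ for $\psi_j$. By Theorem 4, Steps 1 and 2, and (7), every subsequential limit of the resulting moments has the same properties. So the moments converge to those of the model. By normal ordering, the same holds for all inner products of finite combinations $w$ of vectors $X(c,c^*)\psi_j$. Denote the substituted vectors by $w_m$.

**Step 5: passage to the limit.** Write $v_m\rightsquigarrow v$ if for every $\epsilon>0$ some such $w$ satisfies $\|v-w\|<\epsilon$ and $\limsup\|v_m-w_m\|<\epsilon$. This convergence preserves inner products. It also gives $\Pi_mv_m\rightsquigarrow\Pi v$, where $\Pi$ projects onto the levels at most zero.

We claim that $f(u)v_m\rightsquigarrow fv$ as well. The squared coefficients of $X\psi_j$ are $O((2/3)^l)$. By Mehler's formula, the measure $\|w(s)\|_{\ell^2}^2\,\mathsf g(ds)$ has Gaussian tails. It is therefore determined by its moments, and polynomials are dense in its $L^2$ space. By Steps 3 and 4, the distributions of $u$ under $w_m^2\mathbb W$ converge to it together with all moments. Hence $\|(f-p)(u)w_m\|\to\|(f-p)w\|$ for each polynomial $p$. The right side can be made arbitrarily small, which proves the claim.

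The inverse in (3) is a limit of polynomials in $\Pi_mf\Pi_m$, uniformly in $m$. Moreover,

$$\frac{k_m}{\sqrt{K_m(x)}}\rightsquigarrow\sum_{j\le0}\psi_j=A^{-1/2}\sum_{L\ge0}2^{-L/2}\Big(\sum_{l\le L}h_l(\xi)h_l\Big)\otimes\varepsilon_{-L}.$$

On the summand $\varepsilon_{-L}$, the operator $\Pi$ projects onto polynomials of degree at most $L$. Applying the one-variable form of (3) to each summand, we find the limit

$$A^{-1}\sum_L2^{-L}\sum_{l\le L}p_l(\xi)^2=2A^{-1}\sum_l2^{-l}p_l(\xi)^2.\qquad∎$$

A hole in the corpus of any fixed width therefore has a bounded effect, however deep it is.

**Corollary 8.** *In Theorem 7, suppose that $f\ge1$ outside $[-R,R]$. For $|\xi|\le R$, the limit is at most a constant depending only on $R$.*

*Proof.* Let $E=\{R\le|s|\le4R\}$. Its Green function is at most $\frac12\log\frac53$ on $[-R,R]$, and $\int_Ep_l^2\,d\mathsf g\le1$. The Nikolskii and Bernstein–Walsh inequalities give $p_l(\xi)^2\le C_R(l+1)^2(5/3)^l$, which is summable against $2^{-l}$. ∎

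## 5 Applications to Novelty Detection

The paths in $H$ form a null set. We now show that (1) also fails at paths drawn from the corpus law, for every $d\ge1$.

The mechanism is that exponential growth places $k_m$ in its top few levels, while no function in a single high level can concentrate near one value of the endpoint. In one variable, a related link between growth and concentration is studied by Breuer et al. (2010).

### 5.1 Growth at Brownian Paths

**Proposition 9.** *There is an absolute constant $\varrho_0\in(1,2]$ such that $\limsup_mK_m(B)^{1/m}\ge\varrho_0$ almost surely.*

*Proof.* Discarding coordinates decreases $K_m$, so let $d=1$. Put $\omega_l=2^l\varpi$ for $l=1,\dots,7$, with $\varpi$ large. The differences $\omega_k-\omega_l$, $k\ne l$, are separated from each other by at least $\varpi$.

For words in these seven letters with no two adjacent letters equal, define

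$$Y^l_t=1,\qquad Y_t^{wkl}=\int_0^te^{i(\omega_k-\omega_l)s}\,Y_s^{wk}\,dB_s.$$

This is a linear equation in $\ell^2$, with coefficients bounded independently of $\varpi$. Let $\phi_{kl}=\|Y\|^{-2}\sum_wY^{wk}\overline{Y^{wkl}}$, so that $\sum|\phi_{kl}|^2\le1$. Let $\phi=\sum_{k\ne l}e^{i(\omega_k-\omega_l)t}\phi_{kl}$. Itô's formula gives

$$d\log\|Y\|^2=\big(6-2(\operatorname{Re}\phi)^2\big)dt+2\operatorname{Re}\phi\,dB.$$

The $\phi_{kl}$ are bounded Itô processes with uniformly bounded coefficients. In $\int_0^t|\phi|^2ds$, the diagonal terms contribute at most $t$, and we integrate the oscillating cross terms by parts. This gives

$$\log\|Y_t\|^2\ge(4-C/\varpi)t-C+M_t,$$

where $M$ is a continuous martingale with $\langle M\rangle_t\le Ct$. For large $\varpi$ we obtain $\mathrm P(\|Y_t\|^2\le e^{3t})\le Ce^{-ct}$.

Let $z=1-2\epsilon$ and $\Xi(T)=\sum_wz^{|w|}T^{\ell(w)}I_w(B)^2$. By scaling, $\Xi(T)$ has the law of $\sum_wz^{|w|}I_w(B|_{[0,T]})^2$. Consider the seven vectors

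$$\chi_l=\sqrt\epsilon\,\big(z^{j/2}(1+i\epsilon\omega_l)^j\big)_{j\ge0}.$$

As $\epsilon\to0$, their Gram matrix tends to $\big(1/(2-i(\omega_k-\omega_l))\big)_{k,l}$. For large $\varpi$ and then small $\epsilon$, they therefore define a contraction $\ell^2\to\mathbb C^7$. It maps $(z^{j/2}g^j/j!)_j$ to $(\sqrt\epsilon\,e^{z(1+i\epsilon\omega_l)g})_l$.

Apply this contraction in each gap, discard words with equal adjacent letters, and rescale time by $\epsilon z$. We find that $\Xi(T)$ stochastically dominates $\epsilon e^{2zT}\|Y_{\epsilon zT}\|^2$.

For small $\epsilon$ we have $2z+3\epsilon z>1+z$. By Borel–Cantelli, almost surely $\Xi(T)\ge e^{(1+z)T}$ for all large integers $T$. Since $\Xi$ is increasing, (4) gives

$$\sum_mz^mK_m(B)=\int_0^\infty e^{-(1+z)T}\,\Xi(T)\,dT=\infty.$$

Take $\varrho_0=1/z$. ∎

### 5.2 An Uncertainty Principle

**Lemma 10.** *For every $\xi\in\mathbb R$,*

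$$\epsilon_\xi(h):=\limsup_{m\to\infty}\ \sup_{v\in\mathcal L_m,\ \|v\|=1}\|\mathbf 1_{|u-\xi|\le h}\,v\|\longrightarrow0\qquad\text{as }h\to0.$$

*Proof.* Suppose not. Along a subsequence there are $h_m\to0$ and unit vectors $v_m\in\mathcal L_m$ such that $w_m=\mathbf 1_{|u-\xi|\le h_m}v_m$ has norm bounded below.

Form the Hilbert ultrapower of complex $L^2(\mathbb W)$ along this subsequence, and let $v,w$ be the classes of $(v_m),(w_m)$. Then $\langle v,w\rangle>0$. Let $\mathcal H$ be the closed subspace generated by bounded sequences supported on the levels $m\pm o(m)$. It contains $v$.

By Lemma 6, the operators $A_i=a_i/\sqrt m$, $\hat N=\mathsf N_1/m$ and $\hat L=\mathsf L/m$ generate a commutative $C^*$-algebra on $\mathcal H$, with $1\le\hat L\le2$. Conjugating $a^*a\le\mathsf N_1$ by $e^{i\varphi\mathsf M}$ gives $|A_0+e^{-i\varphi}A_1|^2\le\hat N$ for every $\varphi$. Hence

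$$(|A_0|+|A_1|)^2\le\hat N. \tag{8}$$

Define

$$u_\varphi=e^{i\varphi\mathsf M}ue^{-i\varphi\mathsf M}=a_0+a_0^*+e^{-i\varphi}a_1+e^{i\varphi}a_1^*,\qquad U_\varphi(s)=e^{is(u_\varphi-\xi)}.$$

On $\mathcal P_{2m}$ we have $\|u_\varphi^l\|\le(4(2m+l))^{l/2}$. For bounded $s$, the exponential series can thus be cut after $m^{2/3}$ terms, with an error smaller than any power of $1/m$. So $U_\varphi(s)$ preserves $\mathcal H$, and in Duhamel's formula we may estimate operators on the levels in $[m/2,2m]$.

On these levels, Lemma 6 shows that $\Sigma_\varphi=-i[u,u_\varphi]$ is bounded, and that its commutator with each generator is $O(m^{-1/2})$. By Duhamel's formula, $\Sigma_\varphi$ commutes with $U_0$ and $U_\varphi$ on $\mathcal H$, and

$$U_0(s)U_\varphi(t)=e^{-ist\Sigma_\varphi}U_\varphi(t)U_0(s). \tag{9}$$

As $\varphi\to0$, the operator $\Sigma_\varphi/\varphi$ converges in norm on $\mathcal H$ to

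$$[u,[\mathsf M,u]]=2\hat L^{-1}\big(1+\hat N-|A_0+A_1^*|^2\big)\ge1,$$

by Lemma 6 and (8). Hence $\Sigma_\varphi$ is injective for $0<\varphi\le\varphi_0$, for some $\varphi_0>0$.

Let $E_\varphi$ project onto the vectors of $\mathcal H$ fixed by every $U_\varphi(t)$. Let $0<\varphi\le\varphi_0$ and $y=E_\varphi y$. By (9),

$$E_\varphi U_0(s)y=e^{-ist\Sigma_\varphi}E_\varphi U_0(s)y\quad\text{for all }t.$$

This vector therefore vanishes for $s\ne0$, so the vectors $U_0(s)y$ are pairwise orthogonal. They all have the same projection $E_0y$, and Bessel's inequality gives $E_0y=0$.

Conjugating by $e^{i\varphi(\mathsf M-m)}$, which fixes $v$, we see that the vectors $E_\varphi v$, $0\le\varphi\le\varphi_0$, are pairwise orthogonal and have equal norms. Hence $E_0v=0$.

On the other hand, $w$ is fixed by every $U_0(s)$, and so is its projection onto the reducing subspace $\mathcal H$. This contradicts $\langle v,w\rangle>0$. ∎

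### 5.3 Failure of Density Recovery

**Theorem 11.** *Let $d\ge1$.*

*(i) For all $\xi\in\mathbb R$, $\Lambda>1$ and $\epsilon>0$ there is $h>0$ with the following property. If $\mu=f\mathbb W$, where $\Lambda^{-1}\le f\le\Lambda$ and $f=1$ outside $\{|u-\xi|\le h\}$, then*

$$\liminf_{m\to\infty}\Big|\frac{K_m^\mu(x)}{K_m(x)}-1\Big|\le\epsilon\quad\text{for almost every }x.$$

*For every $x\in H$, the same holds with $\limsup$.*

*(ii) For Lebesgue-almost every $(s,\varphi,t)\in\mathbb R^2\times(-1,1)$, the density $f\propto1+t\cos(su+\varphi)$ satisfies*

$$\mathbb W\big\{x:\ K_m^{f\mathbb W}(x)/K_m(x)\to1/f(x)\big\}=0.$$

*Proof.* Fix $1<\varrho<\varrho_0$ and a path $x$ for which $\varrho^{-m}K_m(x)$ is unbounded. This holds almost everywhere by Proposition 9, and on $H$ by Theorem 4. The sequence attains a new maximum at infinitely many levels $m$, and at all large $m$ if $x\in H$.

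At such a level, $\|k_{m-j}-k_{m-j-1}\|^2\le\varrho^{-j}K_m(x)$ for all $j\ge0$. Let $\nu_m$ be the probability measure $k_m^2\mathbb W/K_m(x)$. Applying Lemma 10 to each component of $k_m$, we obtain along these levels

$$\limsup\ \nu_m\{|u-\xi|\le h\}\le\Big(\frac{\epsilon_\xi(h)}{1-\varrho^{-1/2}}\Big)^2. \tag{10}$$

Take $F=k_m$ in (3) for a lower bound, and apply Cauchy–Schwarz to $F(x)=\int Fk_m\,d\mathbb W$ for an upper bound. This gives

$$\Big(\int f\,d\nu_m\Big)^{-1}\le\frac{K_m^\mu(x)}{K_m(x)}\le\int f^{-1}d\nu_m.$$

Together with (10) and Lemma 10, this proves (i).

For (ii), normalizing $f$ rescales both sides of (1) equally, so let $f=1+tg$ with $g=\cos(su+\varphi)$. By (3), the ratio $K_m^{f\mathbb W}(x)/K_m(x)$ is holomorphic in $|t|<1$ and bounded by $(1-|t|)^{-1}$. Its derivative at zero is $-\int g\,d\nu_m$. If (1) holds for uncountably many $t$, Vitali's theorem therefore gives $\int g\,d\nu_m\to g(x)$.

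Suppose that (1) holds at $x$ for a set of parameters of positive measure. Using two phases $\varphi$ that are distinct modulo $\pi$, we get

$$\int e^{is(u-u(x))}d\nu_m\to1$$

for a set of $s$ of positive measure. The set of all such $s$ is a measurable subgroup of $\mathbb R$, so it equals $\mathbb R$. By Lévy's continuity theorem, $u\to u(x)$ in $\nu_m$-probability. This contradicts (10) with $\xi=u(x)$ and $h$ small.

Thus, for almost every $x$, (1) holds only on a null set of parameters. Fubini's theorem completes the proof. ∎

### 5.4 Discussion

Signature polynomials are dense in $L^2(\mathbb W)$, but the resolution of the score they produce does not improve indefinitely with the level. In Theorem 11(i), an open set of paths can be made $\Lambda$ times rarer with almost no effect on the high-level scores of its finite-energy members. For a Brownian corpus, Corollary 5 shows that the limiting ranking of finite-energy paths is already given by the linear distance.

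The results concern the unregularized population variance norm, so the corpus size tends to infinity before the level does. They do not measure the power of a detector at a fixed level. The exact non-Gaussian limit is proved only for $d=1$ and densities depending on the endpoint. At Brownian test paths we prove that (1) fails, but we do not identify the growth rate or the limiting distribution of the score.
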